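\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Ptwo}{\mathcal{P}_2(\R^d)}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Id}{\textnormal{Id}}
\newcommand{\D}{\textnormal{D}}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\Lip}{\textnormal{Lip}}
\newcommand{\supp}{\textnormal{supp}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypR}{Hypothesis (R)}

\title{Lipschitz Mean-Field Optimal Controls for Singular Interactions\\ and Sufficiently Convex Control Costs}
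\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnet and Rossi proved that a mean-field optimal control problem with smooth data has a Lipschitz-in-space solution once its control cost is convex enough. We extend this theorem to drifts containing an interaction kernel of size $|z|^{1-\beta}$, with $0\le\beta\le d$. The kernel is any odd map with matching derivative bounds when $\beta\le2$, and the repulsive Riesz kernel when $\beta>2$. We assume that the initial measure has a bounded Riesz potential and that the cheapest constant control produces no blow-up. The Coulomb case $\beta=d$ requires in addition a H\"older density, smoother data and a control cost with an interior minimum. Above a convexity threshold, the optimal control is Lipschitz and unique, and the cost grows quadratically around it. For $\beta\le 2$ the comparison holds among all measure solutions. An example shows that the assumption on the initial measure is sharp for $0<\beta<\min\{2,d\}$.
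\end{abstract}

{\small\textbf{MSC2020 Subject Classification.} 35B65, 35Q93, 49J20, 49N80, 49Q22, 93A16}

\section{Introduction}

A planner who steers a large population of identical agents is commonly modelled by the system
\begin{equation}\label{eq:ODE}
\dot x_i(t)=v(t,\mu_N(t),x_i(t))+\frac1N\sum_{j=1}^NK(x_i(t)-x_j(t))+u_i(t),\qquad \mu_N(t):=\frac1N\sum_{i=1}^N\delta_{x_i(t)}.
\end{equation}
Here $v$ is a smooth non-local drift, $K$ is a pair interaction with $K(0)=0$, and the $u_i$ are the controls. For large $N$, one replaces \eqref{eq:ODE} by its \textit{mean-field limit}
\begin{equation}\label{eq:PDE}
\partial_t\mu(t)+\nabla\cdot\big((v(t,\mu(t),\cdot)+K*\mu(t)+u(t,\cdot))\mu(t)\big)=0.
\end{equation}
A control field computed for \eqref{eq:PDE} is useful to the extent that it can be fed back into \eqref{eq:ODE} with an error bound, and this calls for Lipschitz regularity in space. One may impose such regularity as a constraint, as in \cite{FS}. Without the constraint, general existence theorems only provide measurable controls \cite{FLOS}.

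Bonnet and Rossi \cite[Theorem 1]{BR} showed that the constraint is superfluous when the data are of class $C^{2,1}$ and the strong convexity constant of the control cost exceeds a threshold determined by their $C^2$-norms. Related results come from the theory of first-order master equations, either in short time \cite{GS,Mayorga} or under convexity assumptions \cite{GM,BWYY}. These works all rely on bounds for the second derivatives of the data. Such bounds fail for point vortices, for Newtonian aggregation, for Coulomb and Riesz gases, and even for the potential $|z|$.

The uncontrolled versions of these singular models have been studied by Wasserstein estimates \cite{Hauray} and by modulated energies \cite{Duerinckx,Serfaty}; see \cite{JQWZ,NS} for recent developments. Less is known about their optimal control. A Coulomb model with diffusion is treated in \cite{CWW}. For the one-dimensional Dyson equation, which lies outside the range considered here, \cite{BLS} proves the existence of optimal controls and characterises the value function. We know of no counterpart of the theorem of \cite{BR} for singular kernels. The obstacle is that an arbitrarily cheap measurable control may concentrate the mass at small scales, where the interaction is unbounded.

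\medskip

This article provides such a counterpart for the problem
\begin{equation*}
(\Pb)\quad\left\{
\begin{aligned}
&\min_{(\mu,u)}\ J(\mu,u):=\int_0^T\Big(\Lambda(t,\mu(t))+\int\psi(u(t,x))\dd\mu(t)(x)\Big)\dd t+\Phi(\mu(T))\\
&\text{s.t. \eqref{eq:PDE} holds},\quad u(t,x)\in U,\quad \mu(0)=\mu^0.
\end{aligned}\right.
\end{equation*}
The set $U$ is closed and convex, and $\psi$ is $\lambda_\psi$-strongly convex with minimiser $\bar u\in U$. The costs consist of a smooth part and a possibly singular pair energy:
\[
\Lambda(t,\mu)=L(t,\mu)+\Ec_{\Theta_1}(\mu),\qquad \Phi(\mu)=\varphi(\mu)+\Ec_{\Theta_2}(\mu),\qquad \Ec_\Theta(\mu):=\frac12\iint\Theta(x-y)\dd\mu(x)\dd\mu(y).
\]
The singularity is measured by an exponent $\beta\in[0,d]$, in the sense that $\D K$ and $\D^2\Theta_i$ may be as large as $|z|^{-\beta}$. We ask that $\mu^0\in\Ptwo$ satisfy
\begin{equation}\label{eq:mu0}
\sup_{x\in\R^d}\int\frac{\dd\mu^0(y)}{|x-y|^\beta}<+\infty\quad\text{if }\beta<d,\qquad\qquad \mu^0\text{ has a density in }C^{0,\alpha}_b(\R^d)\quad\text{if }\beta=d,
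\end{equation}
where $\alpha\in(0,1)$ is fixed. Our main result is the following.

\begin{thm}[Existence and uniqueness of Lipschitz-in-space solutions for $(\Pb)$]\label{thm:1}
Let $\beta\in[0,d]$, and assume hypotheses \textnormal{(H)} and \textnormal{(R)} of Section \ref{sec:transport}. In particular, $K$ is an arbitrary odd kernel of order $\beta$ if $\beta\le2$ and $K(z)=z/|z|^\beta$ if $\beta>2$, the datum $\mu^0$ satisfies \eqref{eq:mu0}, and the flow of the constant control $\bar u$ stays regular on $[0,T]$.

There exist $\lambda_{(\Pb)},C\ge1$, depending only on $d,\beta,\alpha,T$ and on the bound $A$ in these hypotheses, with the following property. If $\lambda_\psi>\lambda_{(\Pb)}$, then $(\Pb)$ has an optimal pair $(\mu^*,u^*)$ such that:
\begin{enumerate}
\item[\textnormal{(a)}] The map $u^*(t,\cdot):\R^d\to U$ is $(C/\lambda_\psi)$-Lipschitz for every $t\in[0,T]$.
\item[\textnormal{(b)}] Every pair $(\mu,u)$ starting from $\mu^0$ which is admissible in the sense of Definition \ref{def:adm} satisfies
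\[
J(\mu,u)-J(\mu^*,u^*)\ \ge\ \frac{\lambda_\psi}{4}\int_0^T\!\!\int|u-u^*|^2\dd\mu(t)\dd t\ \ge\ \frac{\lambda_\psi}{C}\max_{t\in[0,T]}W_2^2(\mu(t),\mu^*(t)).
\]
Hence the optimal curve is unique, and every optimal control equals $u^*$ almost everywhere along it.
\end{enumerate}
\end{thm}

When $\beta=0$, both \eqref{eq:mu0} and (R) are automatic, and the case $K=\Theta_1=\Theta_2=0$ contains \cite[Theorem 1]{BR}; see Remark \ref{rmk:BR}. Given \eqref{eq:mu0}, hypothesis (R) always holds on short horizons. It holds on every horizon if $\mu^0$ has a bounded density and $\nabla\cdot K$ is bounded from below (Proposition \ref{prop:R}). The theorem therefore applies on arbitrary horizons to the planar Euler equation with non-negative vorticity, and to repulsive Coulomb flows in every dimension. It applies to planar Newtonian aggregation up to the blow-up time.

The proof in \cite{BR} starts from the optimal controls of the $N$-agent problems and uses uniform bounds on their Hessians. As these bounds are not available here, we argue in the opposite direction. We first construct a regular solution of the mean-field Pontryagin system. We then show that it beats every other admissible pair, by means of quadratic estimates in which only one of the two measures has to be regular. For $\beta\le2$ the other measure may be empirical, and this leads to our second result. Let $(\Pb_N)$ be the problem of minimising
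\[
\int_0^T\Big(\Lambda(t,\mu_N(t))+\frac1N\sum_{i=1}^N\psi(u_i(t))\Big)\dd t+\Phi(\mu_N(T))
\]
over the absolutely continuous solutions of \eqref{eq:ODE} with $u_i\in L^2([0,T],U)$ and prescribed initial positions.

\begin{thm}[Quantitative convergence of the solutions of $(\Pb_N)$]\label{thm:2}
In the setting of Theorem \ref{thm:1}, let $\lambda_\psi>\lambda_{(\Pb)}$. Assume that $\beta<2$, or that $\beta=2$ and $\Theta_1=\Theta_2=0$. Set $\varepsilon_N:=W_2(\mu_N(0),\mu^0)$, and suppose that \eqref{eq:ODE} has a solution on $[0,T]$ with the feedback $u_i(t)=u^*(t,x_i(t))$. Then:
\begin{enumerate}
\item[\textnormal{(a)}] Every such closed-loop solution is $C\varepsilon_N^2$-optimal for $(\Pb_N)$.
\item[\textnormal{(b)}] For $\eta\ge0$, every $\eta$-optimal trajectory-control pair of $(\Pb_N)$ satisfies
\[
\max_{t\in[0,T]}W_2^2(\mu_N(t),\mu^*(t))+\frac1N\sum_{i=1}^N\int_0^T|u_i(t)-u^*(t,x_i(t))|^2\dd t\le C(\varepsilon_N^2+\eta).
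\]
\end{enumerate}
A closed-loop solution exists if $K$ is continuous. It also exists if the initial positions are distinct and $\langle K(z),z\rangle\ge-A|z|^2$ for all $z$.
\end{thm}

\begin{rmk}[Scope of the results]
Some lower bound on $\lambda_\psi$ is needed already for smooth data, by the example in \cite[Section 6]{BR}. We do not optimise the threshold, and do not claim that it is smaller than the one of \cite{BR}. Theorem \ref{thm:2} gives a strong rate of convergence for the discrete controls, but no uniform Lipschitz bound on them. Attractive or rotational kernels with $\beta>2$, and all kernels with $\beta>d$, are not covered.
\end{rmk}

Section \ref{sec:prelim} collects the prerequisites and introduces the classes of kernels and measures. Section \ref{sec:quad} contains the quadratic estimates. In Section \ref{sec:transport} we state our hypotheses and study the controlled equation. The two theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:sharp} discusses the sharpness of \eqref{eq:mu0}.

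\section{Preliminaries}\label{sec:prelim}

We fix $\beta\in[0,d]$, $\alpha\in(0,1)$, $T>0$ and $A\ge1$. Unless stated otherwise, $C$ denotes a constant depending only on these numbers, on $d$, and on the bound $M$ when one appears in the statement. Balls are closed.

\subsection{Optimal transport and singular integrals}

We write $(\Ptwo,W_2)$ for the quadratic Wasserstein space and refer to \cite{AGS} for its properties. The support of an optimal plan is contained in the subdifferential of a convex function. We also use the following consequence of the superposition principle \cite[Theorem 8.2.1]{AGS} and Gr\"onwall's Lemma. Let $B$ be a bounded field which is $M$-Lipschitz in space. If $\nu,\mu\in C^0([0,T],\Ptwo)$ solve the continuity equations with velocities $B$ and $B+f$ respectively, where $f\in L^2(\mu(t)\dd t)$, then
\begin{equation}\label{eq:superp}
W_2(\mu(t),\nu(t))\le e^{MT}\Big(W_2(\mu(0),\nu(0))+\int_0^t\|f(s)\|_{L^2(\mu(s))}\dd s\Big).
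\end{equation}
The next classical result, see \cite[Section 5.4]{Grafakos}, is needed only when $\beta=d$.

\begin{thm}[Maximal singular integrals]\label{thm:CZ}
Let $\Omega\in C^1(\R^d\setminus\{0\})$ satisfy $|\Omega(z)|+|z||\nabla\Omega(z)|\le M|z|^{-d}$ and $|\int_{a<|z|<b}\Omega(z)\dd z|\le M$ for all $0<a<b$. Then $\Omega^*f(x):=\sup_{s>0}|\int_{|z|>s}\Omega(z)f(x-z)\dd z|$ satisfies $\|\Omega^*f\|_{L^2}\le C\|f\|_{L^2}$.
\end{thm}

\subsection{Singular kernels and regular measures}

\begin{Def}[Kernels and potentials of order $\beta$]
A \textnormal{kernel of order $\beta$} is an odd map $K:\R^d\to\R^d$, of class $C^3$ away from the origin, such that $|K|\le A$ outside $B(0,1)$ and
\[
|\D^jK(z)|\le A|z|^{1-\beta-j}\qquad\text{for $z\ne0$ and }0\le j\le3.
\]
A \textnormal{potential of order $\beta$} is an even continuous map $\Theta:\R^d\to(-\infty,+\infty]$, of class $C^2$ away from the origin, such that $|\nabla\Theta|\le A$ outside $B(0,1)$, $|\D^j\Theta(z)|\le A|z|^{2-\beta-j}$ for $j=1,2$, and
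\begin{equation}\label{eq:Theta}
\Theta(z+w)\ge\Theta(z)+\langle\nabla\Theta(z),w\rangle-A|z|^{-\beta}|w|^2\qquad\text{for $z\ne0$ and $w\in\R^d$}.
\end{equation}
We set $\D K(0):=0$ and $\nabla\Theta(0):=0$.
\end{Def}

If $\beta<2$, then \eqref{eq:Theta} follows from the other conditions, for both $\Theta$ and $-\Theta$, after enlarging $A$. Indeed, one uses Taylor's formula when $|w|\le|z|/2$, and the bound $|\Theta(z)-\Theta(0)|\le C|z|^{2-\beta}$ otherwise. Further examples are $-\log|z|$ for $\beta=2$ and $|z|^{2-\beta}$ for $\beta>2$.

We use a space $E$ of maps, with norm $\|f\|_E:=\|f\|_\infty+|f|_E$, and a size $[\nu]\in(0,+\infty]$ for probability measures:
\begin{align*}
&\beta<d:&&E:=W^{1,\infty}(\R^d),&&|f|_E:=\Lip(f),&&[\nu]:=\sup_x\int|x-y|^{-\beta}\dd\nu(y),\\
&\beta=d:&&E:=C^{1,\alpha}_b(\R^d),&&|f|_E:=\|\D f\|_{C^{0,\alpha}_b},&&[\nu]:=\|\rho\|_{C^{0,\alpha}_b}\ \text{ for }\nu=\rho\dd x.
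\end{align*}
Note that $[\nu]=1$ when $\beta=0$. In all cases,
\begin{equation}\label{eq:ball}
\int_{B(x,s)}|x-y|^{1-\beta}\dd\nu(y)\le C[\nu]s\qquad\text{and}\qquad\nu(B(x,s))\le C[\nu]s^\beta.
\end{equation}
Given a kernel $K$ and a vector field $p$, we put
\[
k_p(x,y):=\langle K(x-y),p(x)-p(y)\rangle,\qquad \Cc[\nu,p](x):=\int\D K(x-y)^\top(p(x)-p(y))\dd\nu(y).
\]

\begin{lem}[Fields generated by regular measures]\label{lem:fields}
Let $K,\Theta$ be of order $\beta$ and let $[\nu]<+\infty$. Then
\[
\|K*\nu\|_E\le C(1+[\nu])\qquad\text{and}\qquad\|\Cc[\nu,p]\|_E\le C(1+[\nu])\|p\|_E,
\]
and the second bound also holds without the transposition. If $\beta<d$, then $\|\nabla\Theta*\nu\|_E\le C(1+[\nu])$. If $\beta=d$, then $\Lip(K*\nu)\le C(1+\|\rho\|_\infty)\log(e+[\nu])$.
\end{lem}

\begin{proof}
Let $\|p\|_E\le1$, and suppose first that $\beta<d$. Denote by $\Gamma(x,y)$ any of the three integrands. It is bounded for $|x-y|\ge1$ and satisfies $|\Gamma|\le C|x-y|^{1-\beta}$. Moreover, $\Gamma(\cdot,y)$ is $C|x-y|^{-\beta}$-Lipschitz on $B(x,|x-y|/2)$. Distinguishing whether or not $|x-y|>2|x-\tilde x|$, we find
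\[
|\Gamma(x,y)-\Gamma(\tilde x,y)|\le C|x-\tilde x|\big(|x-y|^{-\beta}+|\tilde x-y|^{-\beta}\big).
\]
The claims follow by integration in $y$.

Let now $\beta=d$. With radial cut-offs, write $K=K_\infty+\sum_{n\ge0}K_n$, where $K_n$ is odd and supported in $\{r/2\le|z|\le2r\}$ for $r=2^{-n}$. The contributions of $K_\infty\in C^3_b$ are bounded in $E$. Recall that a series $\sum f_n$ is bounded in $E$ when
\begin{equation}\label{eq:dyadic}
\|\D^jf_n\|_\infty\le Cr^{1+\alpha-j}\qquad\text{for }j=0,1,2.
\end{equation}
The function $\D^jK_n$ has zero mean and $L^1$-norm at most $Cr^{1-j}$. Hence $K_n*\rho/[\nu]$ satisfies \eqref{eq:dyadic}. Also $\|\D K_n*\rho\|_\infty\le C\min\{\|\rho\|_\infty,[\nu]r^\alpha\}$, which sums to the logarithmic bound.

For the commutator, we divide $\rho$ by $[\nu]$ and set $R_n:=\D K_n^\top$, which is even. Let $p_n$ be the mollification of $p$ at scale $r$ by an even mollifier. The contribution of $K_n$ is
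\[
(R_n*\rho)(p-p_n)+f_n,\qquad f_n(x):=\int R_n(x-y)(p_n(x)-p(y))\rho(y)\dd y.
\]
We have $\|\D^j(R_n*\rho)\|_\infty\le Cr^{\alpha-j}$ for $j\le2$, $\|\D^j(p-p_n)\|_\infty\le Cr^{1+\alpha-j}$ for $j\le1$, and $|p-p_n|_E\le2$. So the first term has $E$-norm at most $Cr^\alpha$, which is summable.

To check \eqref{eq:dyadic} for $f_n$ at a point $x_0$, write $p=\ell+\tilde p$, where $\ell$ is the affine Taylor polynomial at $x_0$. Mollification preserves $\ell$, and the first moments of $R_n$ vanish. Thus $\ell$ contributes
\[
\int R_n(x-y)\,\D p(x_0)(x-y)\,(\rho(y)-\rho(x_0))\dd y,
\]
whose $j$-th derivative at $x_0$ is $O(r^{1+\alpha-j})$. The contribution of $\tilde p$ obeys the same bound, since $|\tilde p|\le Cr^{1+\alpha}$ on $B(x_0,3r)$ and each derivative falls on $R_n$ or on the mollifier.
\end{proof}

\begin{Def}[Smooth functionals]
A map $F:\Ptwo\to\R$ is \textnormal{$A$-smooth} if for each $\nu$ there is $F'(\nu)\in C^1(\R^d)$, vanishing at the origin, such that $\|\nabla F'(\nu)\|_E\le A$ and
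\[
\Big|F(\mu)-F(\nu)-\int F'(\nu)\dd(\mu-\nu)\Big|\le AW_2^2(\mu,\nu)\qquad\text{for all }\mu\in\Ptwo.
\]
\end{Def}

If $\beta<d$ and $[\nu]<+\infty$, the Lipschitz field $\nabla\Theta*\nu$ is the distributional gradient of $\Theta*\nu$. We denote by $\Ec_\Theta'(\nu)$ its primitive vanishing at the origin.

\section{Quadratic estimates for singular interactions}\label{sec:quad}

In this section, $K$ and $\Theta$ are of order $\beta$, and $K(z)=z/|z|^\beta$ if $\beta>2$. Put $g(z):=|z|^{2-\beta}$. For $\beta>2$, the \textit{Riesz energy}
\[
\Gc(m):=\frac1{2(\beta-2)}\iint g(x-y)\dd m(x)\dd m(y)
\]
is non-negative on differences of measures of finite energy \cite[Theorem 1.15]{Landkof}. We define
\[
\Dc(\mu,\nu):=W_2^2(\mu,\nu)\quad\text{if }\beta\le2,\qquad\qquad\Dc(\mu,\nu):=W_2^2(\mu,\nu)+\Gc(\mu-\nu)\quad\text{if }\beta>2.
\]
Item (a) below is a variant of the commutator estimates of \cite{Duerinckx,Serfaty}. For $\beta\le 2$, the Wasserstein distance takes the place of the modulated energy.

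\begin{prop}[Expansions around a regular measure]\label{prop:quad}
Let $\mu,\nu\in\Ptwo$ with $[\nu]\le M$, and with $\Gc(\mu)<+\infty$ if $\beta>2$. Set $m:=\mu-\nu$ and $W:=W_2(\mu,\nu)$.
\begin{enumerate}
\item[\textnormal{(a)}] If $|p|_E<+\infty$, then $\big|\iint k_p\dd m\dd m\big|\le C|p|_E\,\Dc(\mu,\nu)$.
\item[\textnormal{(b)}] If $\beta\le2$ and $q$ is Lipschitz, then
\[
\Big|\frac12\iint k_q\dd\mu\dd\mu-\int\langle K*\nu,q\rangle\dd\mu\Big|\le C\big(\Lip(q)W^2+\|q\|_{L^2(\mu)}W\big).
\]
\item[\textnormal{(c)}] If $\beta<d$, then $\Ec_\Theta(\nu)$ is finite and $\Ec_\Theta(\mu)-\Ec_\Theta(\nu)-\int\Ec_\Theta'(\nu)\dd m\ge-CW^2$.
\end{enumerate}
\end{prop}

Let $\gamma$ be an optimal plan from $\nu$ to $\mu$. Integrals written without a measure are taken with respect to $\dd\gamma(x,y)\dd\gamma(x',y')$. We abbreviate
\[
z:=x-x',\quad w:=y-x,\quad w':=y'-x',\quad r:=|w|,\quad r':=|w'|,\quad\varrho:=\max\{r,r'\},\quad\Nc:=\{|z|\le4\varrho\}.
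\]

\begin{lem}[Close pairs]\label{lem:near}
One has $\iint_\Nc\big(\varrho|z|^{1-\beta}+g(z)+g(y-x')+g(x-y')\big)\le CW^2$. If $\beta\le2$, then also $\iint_\Nc g(y-y')\le CW^2$.
\end{lem}

\begin{proof}
By symmetry and \eqref{eq:ball},
\[
\iint_\Nc\varrho|z|^{1-\beta}\le2\int r\int_{B(x,4r)}|x-x'|^{1-\beta}\dd\nu(x')\dd\gamma\le CW^2.
\]
This also bounds the integral of $g(z)\le4\varrho|z|^{1-\beta}$. If $\beta\le2$, the remaining integrands are at most $C\varrho^{2-\beta}$, and $\iint_\Nc\varrho^{2-\beta}\le2\int r^{2-\beta}\nu(B(x,4r))\dd\gamma\le CW^2$.

If $\beta>2$, then either $|y-x'|\ge|z|/2$, so that $g(y-x')\le Cg(z)$, or else $|y-x'|\le r$. In the second case we use $\int_{B(y,r)}g(y-x')\dd\nu(x')\le Cr^2$. The term $g(x-y')$ is symmetric.
\end{proof}

When $\beta=d$, the entries $\Omega$ of $\D K(z)$ and of $z_k\D^2K(z)$ satisfy the assumptions of Theorem \ref{thm:CZ}. The cancellation condition follows from the divergence theorem and the identity $z_k\partial_i\partial_jK=\partial_i(z_k\partial_jK)-\delta_{ik}\partial_jK$. Consequently, if $|f_1|\le r$ and $f_2\in L^2(\gamma)$, then
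\begin{equation}\label{eq:CZ}
\Big|\iint_{\{|z|>4r\}}\Omega(z)f_1(x,y)f_2(x',y')\Big|\le\int r\,\Omega^*(\rho\bar f_2)(x)\dd\gamma\le CW\|f_2\|_{L^2(\gamma)}.
\end{equation}
Here the bar denotes the conditional expectation under $\gamma$ given the first variable. The integral converges absolutely, as $|\Omega(z)f_1|\le C|z|^{1-d}$ on its domain.

\begin{proof}[Proof of Proposition \ref{prop:quad}]
(a) Let $|p|_E\le1$. Then $\iint k_p\dd m\dd m=\iint\Xi$, where
\[
\Xi:=k_p(y,y')-k_p(y,x')-k_p(x,y')+k_p(x,x').
\]
With $a:=p(y)-p(x)$ and $a':=p(y')-p(x')$, this can be rewritten as
\begin{align*}
\Xi={}&\langle K(z+w-w')-K(z+w)-K(z-w')+K(z),\,p(x)-p(x')\rangle\\
&+\langle K(z+w-w')-K(z+w),a\rangle-\langle K(z+w-w')-K(z-w'),a'\rangle.
\end{align*}
Outside $\Nc$ we obtain $|\Xi|\le Crr'|z|^{-\beta}$. If $\beta<d$, this integrates to at most $CW^2$. If $\beta=d$, we expand one step further outside $\Nc$:
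\begin{align*}
\Xi={}&-\langle\D^2K(z)(w,w'),\D p(x)z\rangle-\langle\D K(z)w',a\rangle-\langle\D K(z)w,a'\rangle\\
&+O\big(\varrho^3|z|^{-d-1}\big)+O\big(rr'|z|^{-d}\min\{|z|^\alpha,1\}\big).
\end{align*}
Both errors integrate to $O(W^2)$ over $\Nc^c$, because $\rho$ is a bounded probability density. By \eqref{eq:CZ}, the three main terms have integral $O(W^2)$ over $\{|z|>4r\}$. This set differs from $\Nc^c$ by
\[
\Nc':=\{4r<|z|\le4r'\}\subset\Nc,
\]
on which the main terms are at most $C\varrho|z|^{1-d}$. So Lemma \ref{lem:near} gives $|\iint_{\Nc^c}\Xi|\le CW^2$ in this case too.

Since $|k_p(x,y)|\le A\Lip(p)g(x-y)$, Lemma \ref{lem:near} also controls the last three terms in the definition of $\Xi$ on $\Nc$. For every $p$ we have thus shown that
\begin{equation}\label{eq:nearonly}
\Big|\iint k_p\dd m\dd m-\iint_\Nc k_p(y,y')\Big|\le C|p|_EW^2.
\end{equation}
It remains to see that $\iint_\Nc g(y-y')\le C\Dc(\mu,\nu)$. For $\beta\le2$ this is part of Lemma \ref{lem:near}. For $\beta>2$ it is \eqref{eq:nearonly} with $p=\Id$, because $k_{\Id}(x,y)=g(x-y)$ off the diagonal and $\mu,\nu$ have no atoms.

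(b) Put $Q:=q(y)$ and $Q':=q(y')$. By Lemma \ref{lem:fields}, replacing $K*\nu(y)$ by $K*\nu(x)$ costs at most $C\|q\|_{L^2(\mu)}W$. As $K$ is odd, we are left with estimating
\[
\iint\langle K(y-y')-K(z),Q-Q'\rangle.
\]
On $\Nc$ we have $|y-y'|\le6\varrho$. There the integrand is at most $C\Lip(q)(g(y-y')+\varrho|z|^{1-\beta})$, and Lemma \ref{lem:near} applies. On $\Nc^c$ it is at most $C|z|^{-\beta}(r+r')(|Q|+|Q'|)$. If $\beta<d$, we conclude by the Cauchy--Schwarz inequality with weight $|z|^{-\beta}$.

If $\beta=d$, we write $K(y-y')-K(z)=\D K(z)(w-w')+O(\varrho^2|z|^{-d-1})$ on $\Nc^c$. By symmetry, the error contributes at most
\[
C\iint_{\{|z|>4r\}}\frac{r^2(|Q|+|Q'|)}{|z|^{d+1}}\le C\int r\big(|Q|+\mathcal M(\rho\overline{|Q|})(x)\big)\dd\gamma\le CW\|q\|_{L^2(\mu)},
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. Since $\D K$ is even, the main term equals $2\iint_{\Nc^c}\langle\D K(z)w,Q-Q'\rangle$. On $\Nc'$ this integrand is at most $C\Lip(q)\varrho|z|^{1-d}$, so we may integrate over $\{|z|>4r\}$ instead. The term containing $Q'$ is then bounded by \eqref{eq:CZ}. For the term containing $Q$, the cancellation condition and the H\"older continuity of $\rho$ give $|\int_{|x-x'|>s}\D K(x-x')\rho(x')\dd x'|\le C$ for all $x$ and $s>0$.

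(c) Finiteness follows from $|\Theta(z)|\le C_\Theta(1+|z|+|z|^{-\beta})$. If $\beta=0$, then \eqref{eq:Theta} extends to $z=0$ by continuity, while $\{z=0\}$ is negligible if $\beta>0$. Integrating \eqref{eq:Theta} with increment $w-w'$ yields
\[
\Ec_\Theta(\mu)-\Ec_\Theta(\nu)\ge\int\langle\nabla\Theta*\nu(x),y-x\rangle\dd\gamma-2A[\nu]W^2.
\]
The claim follows, since $\nabla\Ec'_\Theta(\nu)=\nabla\Theta*\nu$ is $C$-Lipschitz.
\end{proof}

\section{Singular transport equations and mean-field optimal control}\label{sec:transport}

We now list the assumptions on the data of $(\Pb)$.

\begin{hypH}\hfill
\begin{enumerate}
\item[(i)] The set $U\subset\R^d$ is non-empty, closed and convex. The cost $\psi:U\to\R$ is continuous and $\lambda_\psi$-strongly convex, with minimiser $\bar u$.
\item[(ii)] The kernel $K$ and the potentials $\Theta_1,\Theta_2$ are of order $\beta$. If $\beta>2$, then $K(z)=z/|z|^\beta$.
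\item[(iii)] For all $t,\mu,\nu$, one has $\|v(t,\mu,\cdot)\|_E+\|\D_xv(t,\mu,\cdot)\|_E\le A$ and $\|v(t,\mu,\cdot)-v(t,\nu,\cdot)\|_E\le AW_2(\mu,\nu)$.
\item[(iv)] The functionals $L(t,\cdot)$, $\varphi$ and the components of $v(t,\cdot,y)$ are $A$-smooth. The maps $v,\D_xv,L$ and $\nabla v',\nabla L',\nabla\varphi'$ are jointly continuous in all their variables.
\item[(v)] The datum $\mu^0\in\Ptwo$ satisfies $[\mu^0]\le A$.
\item[(vi)] If $\beta=d$, then $\Theta_1=\Theta_2=0$, the set $U$ contains $B(\bar u,1/A)$, and on this ball $\psi$ is $C^2$ with $\Lip(\D^2\psi)\le A\lambda_\psi$.
\end{enumerate}
\end{hypH}

The model case for (vi) is $\psi(u)=\frac{\lambda_\psi}2|u|^2$, with the origin in the interior of $U$. Equation \eqref{eq:PDE} is understood in the symmetrised form used by Delort and Schochet \cite{Delort,Schochet}.

\begin{Def}[Admissible pairs]\label{def:adm}
A curve $\mu\in C^0([0,T],\Ptwo)$ and a $U$-valued Borel field $u\in L^2(\mu(t)\dd t)$ form an \textnormal{admissible pair} if
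\begin{equation}\label{eq:weak}
\frac{\textnormal d}{\textnormal dt}\int\zeta\dd\mu=\int\big(\partial_t\zeta+\langle\nabla\zeta,v(t,\mu,\cdot)+u\rangle\big)\dd\mu+\frac12\iint k_{\nabla\zeta}\dd\mu\dd\mu
\end{equation}
in the sense of distributions on $(0,T)$, for every $\zeta\in C_c^\infty([0,T]\times\R^d)$. If $\beta>2$, we also require that $\Gc(\mu(0))<+\infty$ and $|\cdot|^{1-\beta}*\mu\in L^2(\mu(t)\dd t)$.
\end{Def}

For $\beta\le2$ the function $k_{\nabla\zeta}$ is bounded, so that no regularity is asked of $\mu$. For $\beta>2$ the last condition makes $K*\mu$ an absolutely convergent integral which is square-integrable along the curve. By truncation, mollification and dominated convergence, \eqref{eq:weak} extends to all $\zeta\in C^1$ such that $\Lip(\nabla\zeta(t,\cdot))$ and $|\partial_t\zeta|/(1+|x|^2)$ are bounded. The cost $J$ is well defined in $(-\infty,+\infty]$, because \eqref{eq:Theta} bounds $\Theta_i$ from below by a quadratic function.

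\begin{rmk}[Comparison with the hypotheses of \cite{BR}]\label{rmk:BR}
In \cite{BR}, one has $K=\Theta_i=0$, the sets $U$ and $\supp(\mu^0)$ are compact, and $v$ has sublinear growth. All trajectories therefore stay in a fixed ball. Choose $\pi\in C_c^\infty(\R^d,\R^d)$ equal to the identity near this ball, with $|\pi(x)|\le|x|$. Replacing $(\mu,x)$ by $(\pi_\#\mu,\pi(x))$ in $v,L,\varphi$ leaves the problem unchanged. The new data satisfy \textnormal{(H)} with $\beta=0$, where $A$ is determined by $\pi$ and by their local $C^2$-norms in the space and measure variables. The time continuity of their first derivatives follows by interpolation. Together with Proposition \ref{prop:R}(b), this shows that Theorem \ref{thm:1} contains \cite[Theorem 1]{BR}.
\end{rmk}

\subsection{Regular flows}

We treat flows as solutions of an ODE in $E$, as in the particle-trajectory method of \cite[Chapter 4]{MB}. For $M\ge1$, let
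\[
\Oc_M:=\big\{X\in\Id+E\ \text{ s.t. }\ |X|_E\le M\ \text{ and }\ |X(\xi)-X(\xi')|\ge|\xi-\xi'|/M\ \text{ for all }\xi,\xi'\big\}.
\]
Each $X\in\Oc_M$ is a bi-Lipschitz homeomorphism of $\R^d$. Composition with $X^{\pm1}$ has norm at most $C$ on $E$, and $[X_\#\mu^0]\le C$. Moreover, $X+Y\in\Oc_{2M}$ whenever $\|Y\|_E\le1/(2M)$. We set
\[
b(t,\nu):=v(t,\nu,\cdot)+K*\nu,\qquad\mathcal F(t,X):=b(t,X_\#\mu^0)\circ X.
\]

\begin{lem}[The Lagrangian field]\label{lem:F}
Under \textnormal{(H)}, the map $\mathcal F(t,\cdot):\Oc_M\to E$ is bounded by $C$ and $C$-Lipschitz.
\end{lem}

\begin{proof}
Boundedness follows from Lemma \ref{lem:fields}. It then suffices to compare $X$ and $X+Y$ for $\|Y\|_E\le1/(2M)$. Let $X_\theta:=X+\theta Y$ with $\theta\in[0,1]$. The $\theta$-derivative of the singular part of $\mathcal F(t,X_\theta)(\xi)$ is
\[
\int\D K(X_\theta(\xi)-X_\theta(\xi'))(Y(\xi)-Y(\xi'))\dd\mu^0(\xi').
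\]
Its $E$-norm is at most $C\|Y\|_E$, by Lemma \ref{lem:fields} with $p=Y\circ X_\theta^{-1}$. The part involving $v$ is handled by (H)-(iii), since $E$ is an algebra and $W_2(X_\#\mu^0,(X+Y)_\#\mu^0)\le\|Y\|_\infty$.
\end{proof}

Equations in $E$ are understood in integral form, with time integrals computed pointwise in $\xi$. All right-hand sides below are jointly continuous in $(t,\xi)$, and the balls of $E$ are closed under pointwise limits. Picard's theorem and Gr\"onwall's Lemma thus apply as usual. We say that a field $u$ \textit{generates a flow in $\Oc_M$} if the problem $\dot X=\mathcal F(t,X)+u(t)\circ X$, $X(0)=\Id$, has a solution $X:[0,T]\to\Oc_M$.

\begin{hypR}
The constant control $\bar u$ generates a flow $\bar X$ in $\Oc_A$.
\end{hypR}

\begin{prop}[Sufficient conditions for (R)]\label{prop:R}
Assume \textnormal{(H)}. After enlarging $A$ independently of $\psi$ and $U$, hypothesis \textnormal{(R)} holds in each of the following cases:
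\begin{enumerate}
\item[\textnormal{(a)}] $T$ is small enough;
\item[\textnormal{(b)}] $\beta=0$;
\item[\textnormal{(c)}] $\mu^0$ has a density bounded by $A$, and $\nabla\cdot K\ge-A$ in the sense of distributions.
\end{enumerate}
\end{prop}

\begin{proof}
Case (a) follows from Lemma \ref{lem:F}, as $\Oc_M$ is invariant under the addition of constants. Let $\mu(t):=\bar X(t)_\#\mu^0$ along the maximal solution. While $[\mu(t)]$ stays bounded, so does $\|b(t,\mu(t))\|_E$, and the flow remains in some $\Oc_M$. It is therefore enough to bound $[\mu(t)]$. This is trivial in case (b).

In case (c) we have $\nabla\cdot b\ge-C$, so the density $\rho(t)$ stays bounded. This suffices if $\beta<d$. If $\beta=d$, let $n(t):=e+[\mu(t)]$. Along a characteristic, $\rho$ has derivative $-\rho\,\nabla\cdot b$. Its H\"older quotient along two characteristics thus has derivative at most
\[
C\big(\Lip(b)\,n+\|\rho\|_\infty\|b\|_E\big)\le Cn\log n,
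\]
by Lemma \ref{lem:fields}. Hence $n(t)\le C+C\int_0^tn\log n\dd s$, and $n$ is bounded on $[0,T]$.
\end{proof}

\subsection{Stability of regular flows under measurable controls}

For a general kernel with $\beta\le2$, equation \eqref{eq:weak} can only be tested against $C^{1,1}$ functions, and Kantorovich potentials are not that regular. Such functions still detect $W_2^2$: this is Rio's inequality, proved in all dimensions by Bo\l botowski and Bouchitt\'e \cite{BB}. We need a version in which the test function has a small gradient and is almost transported by a given Lipschitz flow. We obtain it by mollifying a Hopf--Lax potential at a variable scale, in the manner of Whitney.

\begin{lem}[Almost transported test functions]\label{lem:test}
Let $B$ be continuous, bounded and $M$-Lipschitz in space. Fix $t\in[0,T]$, and let $Y_s$ be the flow of $B$ from time $t$ to time $s$. Given $\mu,\nu\in\Ptwo$ and $\epsilon>0$, there exist a $2$-Lipschitz function $\sigma\ge\epsilon$ and a function $\zeta\in C^1([0,T]\times\R^d)$, smooth in space, such that
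\[
\|\sigma\|_{L^2(\nu)}\le W_2(\mu,\nu)+\epsilon,\qquad\int\zeta(t,\cdot)\dd(\mu-\nu)\ge\tfrac13W_2^2(\mu,\nu)-\epsilon^2.
\]
Moreover, with $\sigma_s:=\sigma\circ Y_s^{-1}$, one has at every time $s$
\begin{equation}\label{eq:zeta}
|\nabla\zeta|\le C\sigma_s,\qquad|\D^2\zeta|\le C,\qquad|\partial_s\zeta+\langle B,\nabla\zeta\rangle|\le C\sigma_s^2.
\end{equation}
\end{lem}

\begin{proof}
Let $\Gamma$ be the support of an optimal plan from $\nu$ to $\mu$. Take a convex $c$ with $\Gamma\subset\partial c$, and set $a:=c-\frac12|\cdot|^2$. For $(x,y),(x',y')\in\Gamma$ we have $a(x)+\frac12|x-y|^2\le a(x')+\frac12|x'-y|^2$. Define
\[
f(z):=\inf_{(x',y')\in\Gamma}\big(a(x')+|z-x'|^2\big),\qquad\sigma(z):=\epsilon+\inf_{(x,y)\in\Gamma}\big(|z-x|+|z-y|\big).
\]
Since $|z-x'|^2+|z-y|^2\ge\frac12|x'-y|^2$, we get
\begin{equation}\label{eq:sandwich}
\tfrac12|x-y|^2-|z-y|^2\le f(z)-a(x)\le|z-x|^2\qquad\text{for }(x,y)\in\Gamma,\ z\in\R^d.
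\end{equation}
Choosing $(x,y)$ with $|z-x|+|z-y|\le\sigma(z)$ shows that the oscillation of $f$ on $B(z,\sigma(z))$ is at most $8\sigma(z)^2$. For $(x,y)\in\Gamma$, both $\sigma(x)$ and $\sigma(y)$ are at most $|x-y|+\epsilon$. This gives the bound on $\|\sigma\|_{L^2(\nu)}$.

The maps $Y_s^{\pm1}$ are $\ell$-Lipschitz with $\ell:=e^{MT}$. Take a smooth $\chi$ with $\mathbf 1_{B(0,1/2)}\le\chi\le\mathbf 1_{B(0,1)}$, and put
\[
j(s,z,\eta):=\sigma(\eta)^{-d}\chi\Big(\frac{8\ell\,(z-Y_s(\eta))}{\sigma(\eta)}\Big),\qquad\zeta(s,z):=\frac{\int f(\eta)j(s,z,\eta)\dd\eta}{\int j(s,z,\eta)\dd\eta}.
\]
Fix $(s,z)$, and write $\eta_0:=Y_s^{-1}(z)$ and $R:=\sigma(\eta_0)$. On the support of $j$ we have $8|\eta-\eta_0|\le\sigma(\eta)\le R+2|\eta-\eta_0|$. Thus this support lies in $B(\eta_0,R/6)$, a ball on which $2R/3\le\sigma\le4R/3$. The cut-off equals $1$ on $B(\eta_0,R/(24\ell^2))$, so the denominator is at least $1/C$. Furthermore, $|\D_z^kj|\le CR^{-d-k}$ for $k\le2$, and
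\[
|\partial_sj+\langle B(s,z),\nabla_zj\rangle|\le CR^{-d-1}|B(s,z)-B(s,Y_s(\eta))|\le CR^{-d}
\]
on the support. Subtracting the constant $f(\eta_0)$ from $f$ does not change the derivatives of $\zeta$. The oscillation bound and the quotient rule then give \eqref{eq:zeta}.

Finally, $\zeta(t,z)$ is an average of $f$ over $B(z,\sigma(z)/6)$. By \eqref{eq:sandwich}, every $(x,y)\in\Gamma$ satisfies
\[
\zeta(t,y)-\zeta(t,x)\ge\tfrac12|x-y|^2-\tfrac1{18}(|x-y|+\epsilon)^2\ge\tfrac13|x-y|^2-\epsilon^2.
\]
It remains to integrate against the plan.
\end{proof}

\begin{prop}[Stability with respect to the control]\label{prop:stab}
Assume \textnormal{(H)}. Let $u^*$ be a bounded continuous field with $|u^*(t)|_E\le M$ which generates a flow $X$ in $\Oc_M$, and set $\mu^*(t):=X(t)_\#\mu^0$. Then every admissible pair $(\mu,u)$, whatever its initial datum, satisfies
\[
\sup_{t\in[0,T]}\Dc(\mu(t),\mu^*(t))\le C\Big(\Dc(\mu(0),\mu^0)+\int_0^T\!\!\int|u-u^*|^2\dd\mu(t)\dd t\Big).
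\]
\end{prop}

\begin{proof}
Write $m:=\mu-\mu^*$, $W(t):=W_2(\mu(t),\mu^*(t))$ and $e(t):=\|u-u^*\|_{L^2(\mu(t))}$. Set
\[
B:=b(t,\mu^*)+u^*,\qquad f:=v(t,\mu,\cdot)-v(t,\mu^*,\cdot)+u-u^*.
\]
Then $[\mu^*(t)]+|B(t)|_E\le C$ and $\|f(t)\|_{L^2(\mu(t))}\le AW(t)+e(t)$.

\textit{Case $\beta\le2$.} Fix $t_0\le t$, and apply Lemma \ref{lem:test} to $\mu(t)$ and $\nu=\mu^*(t)$. As $\mu^*(s)=(Y_s)_\#\mu^*(t)$ and $\sigma_s$ is $C$-Lipschitz,
\[
\|\sigma_s\|_{L^2(\mu^*(s))}\le W(t)+\epsilon,\qquad\|\sigma_s\|_{L^2(\mu(s))}\le W(t)+\epsilon+CW(s).
\]
By \eqref{eq:weak} and Proposition \ref{prop:quad}(b),
\[
\frac{\textnormal d}{\textnormal ds}\int\zeta\dd m\le\int(\partial_s\zeta+\langle B,\nabla\zeta\rangle)\dd m+CW(s)^2+C\|\nabla\zeta\|_{L^2(\mu(s))}\big(W(s)+e(s)\big).
\]
Taylor's formula and \eqref{eq:zeta} also give $\int\zeta(t_0,\cdot)\dd m(t_0)\le C(W(t)+\epsilon+W(t_0))W(t_0)$. We integrate over $[t_0,t]$, use \eqref{eq:zeta} again, and let $\epsilon\to0$. If $t$ realises the maximum $\overline W$ of $W$ on an interval $I=[t_0,t_0+\tau]\subset[0,T]$, this yields
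\[
\overline W^2\le C\Big(\overline W\,W(t_0)+\tau\overline W^2+\overline W\int_Ie(s)\dd s\Big).
\]
For $\tau\le1/(2C)$ we deduce $\overline W\le2C(W(t_0)+\int_Ie)$. Finitely many such intervals cover $[0,T]$, which proves the claim.

\textit{Case $\beta>2$.} Here we use the modulated energy computation of \cite{Duerinckx,Serfaty}, and let the dissipation absorb the control. The curve $\mu$ solves the continuity equation with the square-integrable velocity $B+K*m+f$. Let $G_\epsilon(z):=(|z|^2+\epsilon)^{1-\beta/2}/(\beta-2)$ and $K_\epsilon:=-\nabla G_\epsilon$, so that $|K_\epsilon|\le|K|$. Then
\begin{multline*}
\frac{\textnormal d}{\textnormal dt}\,\frac12\iint G_\epsilon(x-y)\dd m\dd m=-\int\langle K_\epsilon*m,K*m+f\rangle\dd\mu\\
-\frac12\iint\langle K_\epsilon(x-y),B(x)-B(y)\rangle\dd m\dd m.
\end{multline*}
We integrate in time and let $\epsilon\to0$. On the right, dominated convergence applies by Definition \ref{def:adm}, since $B$ and $|K|*\mu^*$ are bounded. On the left, we expand $m=\mu-\mu^*$ and use monotone convergence, the terms involving $\mu^*$ being finite. In particular, $\Gc(\mu(t))$ is bounded on $[0,T]$. Young's inequality and Proposition \ref{prop:quad}(a) now give
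\[
\Gc(m(t))+\frac12\int_0^t\|K*m\|_{L^2(\mu)}^2\dd s\le\Gc(m(0))+C\int_0^t\big(\Dc(\mu,\mu^*)+e^2\big)\dd s.
\]
By \eqref{eq:superp}, we also have $W(t)^2\le CW(0)^2+C\int_0^t(\|K*m\|^2_{L^2(\mu)}+W^2+e^2)\dd s$. As $\Gc(m)\ge0$, we conclude by combining these two bounds with Gr\"onwall's Lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:1} and Theorem \ref{thm:2}}\label{sec:proof}

We assume (H) and (R) from now on. All constants $C$ are independent of $\lambda_\psi\ge1$. Let
\[
h(p):=\max_{u\in U}\big(\langle p,u\rangle-\psi(u)\big).
\]
By strong convexity, the unique maximiser is $\nabla h(p)$, the map $\nabla h$ is $1/\lambda_\psi$-Lipschitz, and $\nabla h(0)=\bar u$. Moreover,
\begin{equation}\label{eq:gap}
\Psi(p,u):=\psi(u)+h(p)-\langle p,u\rangle\ge\frac{\lambda_\psi}2|u-\nabla h(p)|^2\quad\text{for }u\in U,\qquad\Psi(p,\nabla h(p))=0.
\end{equation}
We write $\Lambda':=L'+\Ec'_{\Theta_1}$ and $\Phi':=\varphi'+\Ec'_{\Theta_2}$, the last terms being absent if $\beta=d$.

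\subsection{Construction of the optimal feedback and proof of Theorem \ref{thm:1}}

In Step 1, we solve the mean-field Pontryagin system (see \cite{BR19} for smooth data) for all starting points in $\R^d$, including those outside $\supp(\mu^0)$. In Step 2, we show that the costate is the gradient of a solution of a Hamilton--Jacobi equation. Step 3 is a verification argument of Weierstrass type based on this solution.

\paragraph*{Step 1: A regular solution of the Pontryagin system.}
For $[\nu]<+\infty$ and $p\in E$, define
\begin{align*}
\Pi[t,\nu,p](x)&:=\int\langle p(y),v'(t,\nu,y)(x)\rangle\dd\nu(y),\\
\mathcal A[t,\nu,p]&:=\nabla\Lambda'(t,\nu)-\D_xv(t,\nu,\cdot)^\top p-\nabla\Pi[t,\nu,p]-\Cc[\nu,p].
\end{align*}
The map $\mathcal A$ is affine in $p$, and $\|\mathcal A[t,\nu,p]\|_E\le C(1+[\nu])(1+\|p\|_E)$ by (H) and Lemma \ref{lem:fields}.

Let $\mathcal S_\delta$ be the set of maps $w:[0,T]\times\R^d\to\R^d$ which are $1$-Lipschitz in time and satisfy $\|w(t)\|_E\le\delta$. It is convex, and compact for locally uniform convergence. For $w\in\mathcal S_\delta$, consider
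\begin{equation}\label{eq:PMP}
\left\{
\begin{aligned}
\dot X&=\mathcal F(t,X)+\bar u+w,&X(0)&=\Id,\\
\dot P&=\mathcal A[t,X_\#\mu^0,P\circ X^{-1}]\circ X,\qquad&P(T)&=-\nabla\Phi'(X(T)_\#\mu^0)\circ X(T).
\end{aligned}\right.
\end{equation}
By Lemma \ref{lem:F}, one has $\|X(t)-\bar X(t)\|_E\le C\delta$ as long as $X$ stays in $\Oc_{2A}$. Fix $\delta$ such that $C\delta\le1/(4A)$. The first equation then has a unique solution on $[0,T]$, with values in $\Oc_{2A}$. The second equation is affine in $P$. Its unique solution satisfies $\|P(t)\|_E+\|\dot P(t)\|_E\le C_1$, with $C_1$ independent of $w$ and $\lambda_\psi$.

Set $\mathcal Tw:=\nabla h\circ P-\bar u$. This map is $(C_1/\lambda_\psi)$-Lipschitz in time, and
\begin{equation}\label{eq:small}
\|\mathcal Tw(t)\|_E\le C/\lambda_\psi.
\end{equation}
The bound is immediate if $\beta<d$. If $\beta=d$, take $\lambda_\psi>AC_1$. By (H)-(vi), on $B(0,C_1)$ the matrix $\D^2h=(\D^2\psi\circ\nabla h)^{-1}$ is bounded by $1/\lambda_\psi$ and is $(A/\lambda_\psi^2)$-Lipschitz, which gives \eqref{eq:small}. So $\mathcal T$ maps $\mathcal S_\delta$ into itself for $\lambda_\psi$ large.

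To see that $\mathcal T$ is continuous, let $w_n\to w$. The solutions $(X_n,P_n)$ are equi-Lipschitz in $(t,\xi)$. Any subsequence therefore has a further subsequence converging locally uniformly to a pair $(X,P)$ with the same bounds. Along it, $X_n(t)_\#\mu^0\to X(t)_\#\mu^0$ in $W_2$. Write the singular terms of \eqref{eq:PMP} as integrals against $\dd\mu^0(\xi')$. Since $X_n\in\Oc_{2A}$, their integrands are dominated by the integrable function $C(1+|\xi-\xi'|^{1-\beta}\mathbf 1_{|\xi-\xi'|\le1})$. Hence $(X,P)$ solves \eqref{eq:PMP} for $w$, and uniqueness yields $\mathcal Tw_n\to\mathcal Tw$.

The Schauder--Tychonoff theorem provides a fixed point of $\mathcal T$. For the associated pair $(X,P)$, put
\[
\mu^*(t):=X(t)_\#\mu^0,\qquad p(t):=P(t)\circ X(t)^{-1},\qquad u^*:=\nabla h\circ p,\qquad B:=b(t,\mu^*)+u^*.
\]
Then $u^*$ generates the flow $X$ in $\Oc_{2A}$, and
\begin{equation}\label{eq:bounds}
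[\mu^*(t)]+\|p(t)\|_E\le C,\qquad\|u^*(t)-\bar u\|_E\le C/\lambda_\psi.
\end{equation}
By \eqref{eq:ball}, the function $|K|*\mu^*$ is bounded, and $\Gc(\mu^0)<+\infty$ if $\beta>2$. Thus $(\mu^*,u^*)$ is admissible. Its cost is finite, since $\psi(u^*)=\langle p,u^*\rangle-h(p)$ and the pair energies are bounded along it.

\paragraph*{Step 2: The costate is a gradient.}
Write $\Pi$ and $\mathcal A$ for the above maps evaluated at $(t,\mu^*(t),p(t))$. Define
\[
H(t,x):=\langle p(t,x),v(t,\mu^*(t),x)\rangle+h(p(t,x))+\Pi(x)+\int k_{p(t)}(x,y)\dd\mu^*(t)(y)-\Lambda'(t,\mu^*(t))(x).
\]
The functions $H$ and $B$ are jointly continuous. Indeed, by \eqref{eq:ball}, the region $|x-y|\le s$ contributes $O(s)$ to each singular integral, uniformly in $(t,x)$. As $\beta\le d$, the function $k_p(\cdot,y)$ belongs to $W^{1,1}_{\rm loc}$, with gradient $O(|x-y|^{1-\beta})$. By Fubini's theorem, the integral term in $H$ has distributional gradient $\D p^\top K*\mu^*+\Cc[\mu^*,p]$. Therefore $H(t,\cdot)$ is Lipschitz, and
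\[
\nabla H=\D p^\top B-\mathcal A,\qquad\text{that is,}\qquad\nabla\big(\langle p,B\rangle-H\big)=\D B^\top p+\mathcal A\quad\text{a.e.}
\]
We have $\dot X=B\circ X$ and $\dot P=\mathcal A\circ X$. The chain rule holds almost everywhere because $X(t)$ is bi-Lipschitz. In the sense of distributions, this gives
\[
\partial_t(\D X^\top P)=\D X^\top\big((\D B^\top p+\mathcal A)\circ X\big)=\nabla_\xi\big((\langle p,B\rangle-H)\circ X\big).
\]
Define a locally Lipschitz function $\phi$ by
\[
\phi(t,X(t,\xi)):=-\Phi'(\mu^*(T))(X(T,\xi))-\int_t^T(\langle p,B\rangle-H)(s,X(s,\xi))\dd s.
\]
The previous identity and the terminal condition in \eqref{eq:PMP} show that $\nabla_\xi(\phi\circ X)=\D X^\top P$. Hence $\nabla\phi=p$. Differentiating the definition in time, we then obtain
\begin{equation}\label{eq:HJ}
\partial_t\phi=-H,\qquad\nabla\phi=p,\qquad\phi(T,\cdot)=-\Phi'(\mu^*(T)).
\end{equation}
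Since $H$ and $p$ are continuous, $\phi$ is of class $C^1$. It is a valid test function in \eqref{eq:weak}.

\paragraph*{Step 3: Comparison with arbitrary admissible pairs.}
Let $(\mu,u)$ be admissible with finite cost and any initial datum. Set
\[
m:=\mu-\mu^*,\qquad\Dc_0:=\Dc(\mu(0),\mu^0),\qquad\mathcal I:=\int_0^T\!\!\int|u-u^*|^2\dd\mu(t)\dd t.
\]
We test the equations of $\mu$ and $\mu^*$ against $\phi$ and subtract. By the symmetry of $k_p$,
\[
\frac12\iint k_p\dd\mu\dd\mu-\frac12\iint k_p\dd\mu^*\dd\mu^*=\iint k_p\dd m\dd\mu^*+\frac12\iint k_p\dd m\dd m.
\]
Using \eqref{eq:HJ} and \eqref{eq:gap}, we obtain
\[
\frac{\textnormal d}{\textnormal dt}\int\phi\dd m=\int\big(\psi(u)-\Psi(p,u)\big)\dd\mu-\int\psi(u^*)\dd\mu^*+\int\Lambda'(t,\mu^*)\dd m+\mathcal R(t),
\]
where
\begin{align*}
\mathcal R(t):={}&\int\langle p,v(t,\mu,\cdot)-v(t,\mu^*,\cdot)\rangle\dd m+\frac12\iint k_p\dd m\dd m\\
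&+\int\Big\langle p(y),\,v(t,\mu,y)-v(t,\mu^*,y)-\int v'(t,\mu^*,y)\dd m\Big\rangle\dd\mu^*(y).
\end{align*}
By (H)-(iii), the first integrand has Lipschitz constant at most $CW_2(\mu,\mu^*)$. The other two terms are estimated by Proposition \ref{prop:quad}(a) and (H)-(iv). Thus $|\mathcal R(t)|\le C\Dc(\mu(t),\mu^*(t))$. Integration in time gives the identity
\begin{equation}\label{eq:identity}
\begin{aligned}
J(\mu,u)-J(\mu^*,u^*)+\int\phi(0,\cdot)\dd m(0)={}&\int_0^T\!\!\int\Psi(p,u)\dd\mu\dd t-\int_0^T\mathcal R(t)\dd t\\
&+\int_0^T\Big(\Lambda(t,\mu)-\Lambda(t,\mu^*)-\int\Lambda'(t,\mu^*)\dd m\Big)\dd t\\
&+\Phi(\mu(T))-\Phi(\mu^*(T))-\int\Phi'(\mu^*(T))\dd m(T).
\end{aligned}
\end{equation}
By (H)-(iv) and Proposition \ref{prop:quad}(c), the last two lines are at least $-C\max_tW_2^2(\mu(t),\mu^*(t))$. By \eqref{eq:gap} and Proposition \ref{prop:stab}, the right-hand side of \eqref{eq:identity} is then at least $\frac{\lambda_\psi}2\mathcal I-C_2(\Dc_0+\mathcal I)$. The constant $C_2$ is independent of $\lambda_\psi$, in view of \eqref{eq:bounds}.

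Choose $\lambda_{(\Pb)}\ge\max\{1,4C_2\}$ large enough for Step 1. For $\lambda_\psi>\lambda_{(\Pb)}$, we arrive at
\begin{equation}\label{eq:growth}
J(\mu,u)-J(\mu^*,u^*)+\int\phi(0,\cdot)\dd m(0)\ge\frac{\lambda_\psi}4\mathcal I-C\Dc_0.
\end{equation}
This inequality is trivial for pairs of infinite cost. Taking $\mu(0)=\mu^0$ and applying Proposition \ref{prop:stab} once more proves Theorem \ref{thm:1}(b). Item (a) is contained in \eqref{eq:bounds}.\qed

\subsection{Application to the discrete problems and proof of Theorem \ref{thm:2}}

Consider a trajectory-control pair of $(\Pb_N)$, with cost $J_N$. Almost everywhere on $\{t:x_i(t)=x_j(t)\}$ we have $\dot x_i=\dot x_j$, and hence $u_i=u_j$. So there is a Borel field $u$ with $u(t,x_i(t))=u_i(t)$ for almost every $t$. As $K$ is odd and $\beta\le2$, the pair $(\mu_N,u)$ is admissible, and $J(\mu_N,u)=J_N$. With
\[
c_N:=J(\mu^*,u^*)-\int\phi(0,\cdot)\dd(\mu_N(0)-\mu^0),
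\]
estimate \eqref{eq:growth} reads $J_N\ge c_N+\frac{\lambda_\psi}4\mathcal I-C\varepsilon_N^2$.

For a closed-loop solution, $\mathcal I$ and $\Psi(p,u)$ vanish. Under the assumptions of Theorem \ref{thm:2}, either $\Theta_i=0$ or Proposition \ref{prop:quad}(c) applies to both $\pm\Theta_i$. All remainders in \eqref{eq:identity} are therefore bounded on both sides, and Proposition \ref{prop:stab} shows that the closed-loop cost is at most $c_N+C\varepsilon_N^2$. This proves (a). It follows that an $\eta$-optimal pair satisfies $\mathcal I\le C(\varepsilon_N^2+\eta)$, and Proposition \ref{prop:stab} completes the proof of (b).

It remains to discuss the existence of closed-loop solutions. If $K$ is continuous, it is bounded, and Peano's theorem applies. Suppose instead that $\langle K(z),z\rangle\ge-A|z|^2$, and consider a collision-free solution on $[0,t_*)$ with $t_*\le T$. By \eqref{eq:weak}, the second moment of $\mu_N(t)$ is bounded, and $t\mapsto\int\zeta\dd\mu_N(t)$ is Lipschitz for $\zeta\in C_c^\infty(\R^d)$. Thus $\mu_N(t)$ converges to a finitely supported measure as $t\to t_*$. Each $x_i(t)$, being continuous, converges as well.

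Suppose that the set $I$ of all agents with a given limit has at least two elements. Let $\bar x$ be their barycentre and $V:=\sum_{i\in I}|x_i-\bar x|^2>0$. The interactions within $I$ contribute $\frac1N\sum_{i,j\in I}\langle K(x_i-x_j),x_i-x_j\rangle\ge-2AV$ to $\dot V$. For $t$ close to $t_*$, the remaining velocity field is uniformly Lipschitz near the limit point. Hence $\dot V\ge-cV$ for some constant $c$, which contradicts $V\to0$. The limits are therefore distinct, and the solution extends to $[0,T]$.\qed

\section{Sharpness of the condition on the initial measure}\label{sec:sharp}

We close with a problem for which \eqref{eq:mu0} characterises the existence of a Lipschitz optimal control. Let $0<\beta<\min\{2,d\}$, and let $\chi\in C_c^\infty(\R^d)$ be radial and equal to $1$ on $B(0,1)$. Denote by $(\Pb^\beta)$ the instance of $(\Pb)$ given by
\[
v=K=0,\qquad\Lambda=\varphi=0,\qquad U=\R^d,\qquad\psi(u)=\frac\lambda2|u|^2,\qquad\Theta_2(z)=\Theta(z):=-\chi(z)|z|^{2-\beta}.
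\]
Its final cost rewards the dispersion of the agents.

\begin{prop}[Riesz potentials and regularity for $(\Pb^\beta)$]
For $\mu^0\in\Ptwo$, the following are equivalent.
\begin{enumerate}
\item[\textnormal{(a)}] $[\mu^0]<+\infty$.
\item[\textnormal{(b)}] For every large enough $\lambda$, problem $(\Pb^\beta)$ has an optimal control which is Lipschitz in space, uniformly in time.
\item[\textnormal{(c)}] Such an optimal control exists for some $\lambda>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Here $\bar X=\Id$, so (a) implies (b) by Theorem \ref{thm:1}. Clearly (b) implies (c). For the last implication we spread a small amount of mass, as is done for minimisers of interaction energies in \cite{BCLR}.

Assume (c), and let $\nu$ be the final state. It is the image of $\mu^0$ under a bi-Lipschitz homeomorphism of $\R^d$, so it suffices to prove that $[\nu]<+\infty$. By the Benamou--Brenier formula, $\nu$ minimises $\frac\lambda{2T}W_2^2(\mu^0,\cdot)+\Ec_\Theta$. Let $\varsigma_\epsilon$ be the uniform probability measure on the sphere of radius $\epsilon$. For a Borel set $S$ and $\tau\in(0,1)$, put
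\[
\nu_\tau:=\nu+\tau\big(\nu|_S*\varsigma_\epsilon-\nu|_S\big).
\]
As $\varsigma_\epsilon$ is centred, $W_2^2(\mu^0,\nu_\tau)\le W_2^2(\mu^0,\nu)+\tau\epsilon^2\nu(S)$. Comparing the costs to first order in $\tau$, and recalling that $S$ is arbitrary, we find
\[
\theta_\epsilon*\nu\le\frac\lambda{2T}\quad\nu\text{-a.e.},\qquad\text{where }\theta_\epsilon:=\epsilon^{-2}(\Theta-\Theta*\varsigma_\epsilon).
\]
By continuity, this holds on all of $\supp(\nu)$.

In the sense of distributions, $-\Delta\Theta\ge(2-\beta)(d-\beta)|z|^{-\beta}-c$ for some constant $c$. Thus $\theta_\epsilon$ is bounded from below uniformly in $\epsilon$. As $\epsilon\to0$, it tends to $-\Delta\Theta/(2d)$ away from the origin and to $+\infty$ at the origin. By Fatou's lemma, $\int|x-y|^{-\beta}\dd\nu(y)$ is bounded on $\supp(\nu)$. Finally, let $x\in\R^d$ and let $\tilde x$ be a nearest point of $\supp(\nu)$. Then $|\tilde x-y|\le2|x-y|$ for every $y\in\supp(\nu)$, so the bound extends to $\R^d$.
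\end{proof}

\end{document}
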